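# Empirical priors for prediction in high-dimensional linear regression without sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Tang (2020) proved a Bernstein–von Mises theorem for the predictive distribution of a spike-and-slab empirical prior, and deduced that its prediction intervals have correct coverage. Their result requires the posterior to identify a sparse true model. We show that, with Gaussian covariates and a prior on the error variance, neither identification nor sparsity is needed. For any $p\ge n$ and any coefficient vector with bounded signal-to-noise ratio, the predictive distribution approximates the true law of the new response given the covariates in one posterior draw of the model. The squared Hellinger error is at most of order $\{\log(2\kappa)/\log p\}^{1/2}+n^{-1/2}$, where $\kappa$ is the condition number of the covariate covariance. The same bound holds for the coverage error conditional on the training data. A matching lower bound shows that the approximation holds uniformly only if $\kappa=p^{o(1)}$. For sparse vectors, no condition on $\kappa$ or on the smallest signal is required.

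## 1 Introduction

This paper concerns the regression model
$$y=X\beta^\star+\sigma z,\tag{1}$$
with $n$ responses, $p\ge n$ covariates, $z\sim\mathsf N_n(0,I)$, and unknown $\beta^\star$ and $\sigma$. The task is to predict $d$ new responses $\tilde y$ from their covariates $\tilde X\in\mathbb R^{d\times p}$.

Martin, Mess and Walker (2017) introduced a spike-and-slab prior whose slabs are centered at least squares estimates. Martin and Tang (2020, Theorem 3 and Corollaries 3–4) showed, for known $\sigma$, that its predictive distribution merges with that of an oracle who knows the support $S^\star$ of $\beta^\star$. Prediction intervals then have the correct limiting coverage. Their hypothesis is that the posterior probability of $S^\star$ tends to one, which they obtain from sparsity, a sparse singular value condition, and a beta-min condition on the smallest non-zero coefficient.

Fang and Ghosh (2022) extended this result to unknown $\sigma$, assuming selection consistency and $|S^\star|=o(n^{1/2}/\log n)$. The Bernstein–von Mises theorem of Li and Lu (2026) for generalized linear models also passes through support recovery. The mixture approximation of Castillo et al. (2015), the credible balls of Belitser and Ghosal (2020) and the predictive rates of Ročková (2023) do not need exact recovery, but they rely on exact or approximate sparsity.

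The closest result without sparsity is frequentist. For Gaussian covariates, Leeb (2009) constructed prediction intervals that are asymptotically exact after selection among $e^{o(n)}$ models. That does not cover a spike-and-slab prior, for which the logarithm of the number of candidates is of order $n\log(ep/n)$. Conformal methods (Lei et al. 2018) can recalibrate any predictor, but do not describe the posterior itself.

Here we remove selection consistency, the beta-min condition and sparsity together. Let $f^n$ be the predictive density, $\mathsf S$ a configuration drawn from the posterior, and $f_S^\circ$ the true conditional density of $\tilde y$ given the covariates in $S$. A special case of our main theorem says that, for Gaussian covariates, fixed $\sigma$ and $d$, and bounded signal-to-noise ratio, the Hellinger distance satisfies
$$\mathsf E\,h^2(f^n,f^\circ_{\mathsf S})\lesssim\Bigl\{\frac{\log(2\kappa)}{\log p}+\frac1n\Bigr\}^{1/2}.$$
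All $p$ coefficients may be non-zero, and $p$ may grow arbitrarily fast. The key step is to show that the posterior lives on a non-random list of configurations, of length $e^{o(n)}$ when $\kappa=p^{o(1)}$.

Unlike Martin and Tang, we treat the design as random. We use the Gaussian design of their out-of-sample example and simulations, and we average over the new covariates. Some averaging is unavoidable: without sparsity, $\tilde x^\top\beta^\star$ is not identifiable for $\tilde x$ outside the row space of $X$.

Section 2 recalls the method. Section 3 gives concentration rates, the Bernstein–von Mises theorem and the coverage result. Section 4 proves sharpness, Section 5 concludes, and Appendix A contains the supporting propositions.

## 2 Empirical prior and predictive distribution

A configuration $S\subseteq\{1,\dots,p\}$ with $|S|\le R$ has prior mass proportional to $\binom p{|S|}^{-1}(c_0p^a)^{-|S|}$. The variance parameter, written $\tau^2$, has an inverse gamma prior with shape $a_0$ and scale $b_0$. Given $(S,\tau)$, the coefficients outside $S$ vanish. Those in $S$ are normal, centered at the least squares estimate $\hat\beta_S$, with covariance $\tau^2\gamma^{-1}(X_S^\top X_S)^{-1}$. The likelihood is raised to a power $\alpha\in(0,1)$. Vectors indexed by $S$ are padded with zeros when convenient.

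Put $N=\alpha n+2a_0$, $b=2b_0/\alpha$, $\nu=c_0^{-1}\{\gamma/(\alpha+\gamma)\}^{1/2}$ and $\mathrm{RSS}_S=\|y-X\hat\beta_S\|^2$. Under the posterior $\Pi^n$ (Martin and Tang 2020, Section 2.2),
$$\pi^n(S)\propto w(S)(b+\mathrm{RSS}_S)^{-N/2},\qquad w(S)=\binom p{|S|}^{-1}(\nu p^{-a})^{|S|}.\tag{2}$$
Given $S$, a draw $\theta=(\beta,\tau)$ can be generated as
$$\tau^2=\frac{\alpha(b+\mathrm{RSS}_S)}{\chi^2_N},\qquad \beta=\hat\beta_S+\frac{\tau}{(\alpha+\gamma)^{1/2}}(X_S^\top X_S)^{-1}X_S^\top z',\tag{3}$$
where $\chi^2_N$ and $z'\sim\mathsf N_n(0,I)$ are independent of each other and of everything else. With $f_\theta$ the $\mathsf N_d(\tilde X\beta,\tau^2I)$ density, the predictive density is $f^n=\int f_\theta\,\Pi^n(d\theta)$.

The constants $a,c_0,\gamma,a_0,b_0>0$ are arbitrary. We take $R=\lfloor\rho n\rfloor$ for any fixed $\rho\in(0,1-\alpha)$; Fang and Ghosh (2022) require $R\log p=o(n)$. Appendix A.4 covers Martin and Tang's choice $R=n$ when $p$ exceeds a fixed power of $n\sigma^2$.

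## 3 Asymptotic properties

### 3.1 Setup

The rows of $X$ and $\tilde X$ are independent $\mathsf N_p(0,\Sigma)$ vectors, independent of the errors. The matrix $\Sigma$ is positive definite with condition number $\kappa=\lambda_{\max}/\lambda_{\min}$, and $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. Positive constants $c,C,n_0,\delta_0$ depend only on the hyperparameters, including $\rho$. All bounds hold for $p\ge n\ge n_0$, uniformly in $(\beta^\star,\sigma,\Sigma)$.

Given the data, $(\mathsf S,\theta)$ is a posterior draw and $\mathsf T$ is an independent draw from $\pi^n$. The symbols $\mathsf P$ and $\mathsf E$ refer to the data and these draws jointly.

Let $\beta_S^\circ$ minimize $\|\beta^\star-\beta\|_\Sigma$ among vectors supported on $S$, and set $\sigma_S^2=\sigma^2+\|\beta^\star-\beta_S^\circ\|_\Sigma^2$. Then $f_S^\circ=f_{(\beta_S^\circ,\sigma_S)}$ is the conditional density of $\tilde y$ given $\tilde X_S$. Write $f^\star=f_{(\beta^\star,\sigma)}$.

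We use $h^2(f,g)=1-\mathsf E_{\tilde X}\int(fg)^{1/2}\,d\tilde y$. This $h$ is a metric, $h^2$ is convex in each argument, and $\sqrt2\,h$ bounds the total variation distance averaged over $\tilde X$. A Gaussian integral gives
$$h^2(f_\theta,f_{\theta'})=1-(1+D)^{-d/2},\qquad D=\frac{\|\beta-\beta'\|_\Sigma^2+2(\tau-\tau')^2}{4\tau\tau'}.\tag{4}$$

The population counterpart of (2) is the criterion
$$\mathcal C(S)=\log\frac{\sigma_S^2}{\sigma^2}+\frac2N\log\frac1{w(S)},\qquad \varepsilon^2=\min_{S\subseteq\{1,\dots,p\}}\mathcal C(S).$$
Its second term lies between $c|S|n^{-1}\log p$ and $C|S|n^{-1}\log p$. Our bounds involve
$$\delta=\min\Bigl\{\varepsilon^2,\ \frac{1+\varepsilon^2\log(2\kappa)}{\log p}\Bigr\}+\frac{1+\sigma^{-2}}n,\qquad \Lambda=\min\{\kappa,e^{\varepsilon^2}\}.\tag{5}$$

Suppose $\beta^\star$ is the sum of a vector with $s$ non-zero entries, of any size, and an arbitrary vector $\beta'$. Then
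$$\varepsilon^2\le Cs\,n^{-1}\log p+\log(1+\|\beta'\|_\Sigma^2/\sigma^2).$$
Hence, if $n\sigma^2\to\infty$, our main error term $\Lambda\delta^{1/2}$ vanishes in each of these regimes.

| Regime | $s$ | $\Vert\beta'\Vert_\Sigma/\sigma$ | $\kappa$ |
|---|---|---|---|
| (a) | $o(n/\log p)$ | $o(1)$ | unrestricted |
| (b) | $O(n/\log p)$ | $O(1)$ | $p^{o(1)}$ |
| (c) | $o(n)$ | at most $p^{o(1)}$ | $O(1)$ |

Every minimizer of $\mathcal C$ has size at most $Cn\varepsilon^2/\log p\le C'n\delta$. Fix one minimizer $S^\dagger$, and let $\rho'=(\rho+1-\alpha)/2$. We choose $\delta_0\le1$ so small that, when $\delta\le\delta_0$, all minimizers have size at most $\min\{R,(\rho'-\rho)n\}$.

The proofs use the following coordinates. Let $G=(X\Sigma^{-1/2},z)$, an $n\times(p+1)$ standard Gaussian matrix, and let $L=(\Sigma^{1/2},0)$, so that $X=GL^\top$. Define
$$v(\beta)=\bigl(\Sigma^{1/2}(\beta^\star-\beta),\sigma\bigr),\qquad v_S=v(\beta_S^\circ),\qquad u_S=v_S/\sigma_S,\qquad r_S=Gu_S.$$
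Then $y-X\beta=Gv(\beta)$ and $\|u_S\|=1$. The vector $\mu(S)=Lv_S=\Sigma(\beta^\star-\beta_S^\circ)$ vanishes on $S$, so $r_S\sim\mathsf N_n(0,I)$ is independent of $X_S$. Finally, Cauchy–Schwarz shows that
$$\|\vartheta\|_\Sigma^2\le\|(\Sigma\vartheta)_U\|^2/\lambda_{\min}\quad\text{whenever $\vartheta$ is supported on $U$}.\tag{6}$$

### 3.2 Concentration rates

The first theorem takes the place of selection consistency.

**Theorem 1.** *Let $\delta\le\delta_0$. For each $t\ge0$ there is a non-random family $\mathcal M_t$ of configurations such that*
$$\log|\mathcal M_t|+\max_{S\in\mathcal M_t}|S|\le C(n\delta+t),\qquad \mathsf P(\mathsf S\notin\mathcal M_t)\le e^{-t}.$$

*Proof.* Suppose $|A|,|S|\le R$ and $|A\cup S|\le\rho'n$. We have $\pi^n(S)\le\pi^n(S)/\pi^n(A)$ and $(b+\mathrm{RSS}_A)/(b+\mathrm{RSS}_S)\le\mathrm{RSS}_A/\mathrm{RSS}_{A\cup S}$. Proposition 1 therefore gives
$$\mathsf P(\mathsf S=S)\le\frac{w(S)}{w(A)}K^{|S\setminus A|}\Bigl(\frac{\sigma_A^2}{\sigma_{A\cup S}^2}\Bigr)^{Kn}.\tag{7}$$
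Take $n_0$ large enough that $K\nu\le p^{a/4}$ and $p^{-a/2}\le1/2$. Setting $A=S^\dagger$ and summing over configurations of size $s$,
$$\mathsf P(|\mathsf S|=s)\le e^{Cn\varepsilon^2}p^{-as/2}.\tag{8}$$
Thus $\mathsf P(|\mathsf S|>s_t)\le e^{-t}/2$ for $s_t=\lfloor C_1(n\varepsilon^2+1+t)/\log p\rfloor$, and $s_t\le C(n\delta+t)$. There are at most $(p+1)^{s_t}$ configurations of size at most $s_t$. This proves the theorem when the minimum in (5) equals $\varepsilon^2$.

In the remaining case, $\log(2\kappa)\le\log p$. Put $\lambda=a\log p/(4Kn)$. Let the *core* $A(S)$ minimize $\log\sigma_A^2+\lambda|A|$ over $A\subseteq S$, with ties broken by a fixed rule. Comparison with its own subsets shows that a core $A$ satisfies
$$\sigma_B^2\ge e^{\lambda|A\setminus B|}\sigma_A^2\quad\text{for all }B\subseteq A.\tag{9}$$
By Proposition 2, the number of cores of size at most $s_t$ is bounded by $M_t=(2\kappa)^{s_t}e^{\pi^2/(6\lambda)}$. In the present case, $\log M_t\le C(n\delta+t)$.

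Now let $|S|\le s_t$, $A=A(S)$, $k=|A|$ and $j=|S\setminus A|$. Comparison of $A$ with $S$ gives $\sigma_A^2/\sigma_S^2\le e^{\lambda j}$. So (7) yields
$$\mathsf P(\mathsf S=S)\le\binom{k+j}j\binom{p-k}j^{-1}(K\nu p^{-3a/4})^j\le2^{s_t}\binom{p-k}j^{-1}p^{-aj/2}.$$
At most $\binom{p-k}j$ configurations share a given pair $(A,j)$, and $2^{s_t}\le M_t$. Therefore
$$\mathsf P\{|\mathsf S|\le s_t,\ |\mathsf S\setminus A(\mathsf S)|=j\}\le M_t^2p^{-aj/2}.$$
The sum over $j>j_t=\lfloor C_2(\log M_t+1+t)/\log p\rfloor$ is at most $e^{-t}/2$. Let $\mathcal M_t$ consist of the configurations with $|S|\le\min(s_t,R)$ and $|S\setminus A(S)|\le j_t$. It has at most $M_t(p+1)^{j_t}$ members, as required. ∎

The bound (8) follows the usual posterior ratio argument, as in Martin, Mess and Walker (2017) and Fang and Ghosh (2022). In regime (b) it leaves $e^{O(n)}$ configurations, which is too many. The gain comes from the count of cores, in which each variable contributes a factor $\kappa$ rather than a factor of order $p$.

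Next we show that a posterior draw nearly minimizes $\mathcal C$, and that two independent draws make nearly the same predictions. Their discrepancy is measured by
$$\xi=\|\beta^\circ_{\mathsf S}-\beta^\circ_{\mathsf T}\|_\Sigma/\max(\sigma_{\mathsf S},\sigma_{\mathsf T})\le2.$$
Let $\phi\in[0,\pi]$ be the angle between $u_{\mathsf S}$ and $u_{\mathsf T}$, and define
$$Y_S=\frac{b+\mathrm{RSS}_S}{n\sigma_S^2},\qquad\mathcal O=\mathsf E\bigl(1-\|r_{\mathsf S}\|^2/n\bigr),\qquad\mathcal V=\mathsf E\sin^2\phi.$$
Here $\mathcal O$ measures the overfitting caused by selection, and $\mathcal V$ measures the spread of the posterior.

**Theorem 2.** *If $\delta\le\delta_0$, then*
$$0\le\mathsf E\,\mathcal C(\mathsf S)-\varepsilon^2\le C\{\delta^{1/2}\min(1,\varepsilon)+\delta\}\qquad\text{and}\qquad\mathsf E\,\xi^2\le C\Lambda\delta^{1/2}.$$

*Proof.* By (2), $\pi^n(S)\propto\exp[-\frac N2\{\mathcal C(S)+\log Y_S\}]$. Let $\hat T$ be any minimizer of $\mathcal C$, possibly random. Since $\pi^n(\hat T)\le1$,
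$$0\le\mathcal C(\mathsf S)-\varepsilon^2\le\log Y_{\hat T}-\log Y_{\mathsf S}+\frac2N\log\frac1{\pi^n(\mathsf S)}.$$
Theorem 1 gives $\mathsf P\{\pi^n(\mathsf S)\le e^{-t}/|\mathcal M_t|\}\le2e^{-t}$, so the last term has mean at most $C\delta$. Also $\log Y_{\hat T}\le Y_{\hat T}-1\le\|r_{\hat T}\|^2/n-1+C\delta$. Using Proposition 3(c) for $\log Y_{\mathsf S}$, we obtain
$$0\le\mathsf E\,\mathcal C(\mathsf S)-\varepsilon^2\le\mathcal O-\mathsf E\bigl(1-\|r_{\hat T}\|^2/n\bigr)+C\delta.\tag{10}$$
For $\hat T=S^\dagger$, the subtracted expectation is zero.

Let $u_\star$ be the last coordinate vector, so that $u_S^\top u_\star=\sigma/\sigma_S$. The spectral decomposition gives unit vectors $u_S^\pm$ with
$$u_Su_S^\top-u_\star u_\star^\top=(1-\sigma^2/\sigma_S^2)^{1/2}\bigl(u_S^+u_S^{+\top}-u_S^-u_S^{-\top}\bigr).$$
We have $\mathsf E\|Gu_\star\|^2=n$ and $1-\sigma^2/\sigma_S^2\le\min\{1,\mathcal C(S)\}$. Proposition 3(b), applied to $u_{\mathsf S}^\pm$, and Cauchy–Schwarz then give
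$$|\mathcal O|\le C\bigl[\delta\min\{1,\mathsf E\,\mathcal C(\mathsf S)\}\bigr]^{1/2}.$$
Inserting this in (10) and solving the quadratic inequality proves the first claim. Together with Proposition 4, it also gives $\mathcal V\le C\delta^{1/2}$.

For the second claim we bound $\xi$ by $\sin\phi$ in two ways. Write $(S,T)$ for the value of $(\mathsf S,\mathsf T)$. Since $Lu_S$ vanishes on $S$,
$$\|\mu(T)_S\|=\|\{L(v_T-\sigma_T\cos\phi\,u_S)\}_S\|\le\lambda_{\max}^{1/2}\sigma_T\sin\phi,$$
and likewise with $S$ and $T$ exchanged. The vector $\Sigma(\beta_T^\circ-\beta_S^\circ)$ equals $-\mu(T)$ on $S$ and $\mu(S)$ on $T$. So (6) gives $\xi^2\le2\kappa\sin^2\phi$, and $\mathsf E\xi^2\le C\kappa\delta^{1/2}$.

Alternatively, the triangle with vertices $0,v_S,v_T$ has area $\frac12\sigma_S\sigma_T\sin\phi$. Every point on the line through $v_S$ and $v_T$ has last coordinate $\sigma$, so the area is at least $\frac12\sigma\|v_S-v_T\|$. Hence $\xi^2\le(\sigma_S^2/\sigma^2)\sin^2\phi\le e^{\mathcal C(S)}\sin^2\phi$. By the first claim and Markov's inequality,
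$$\mathsf E\xi^2\le e^{\varepsilon^2+1}\mathcal V+4\mathsf P\{\mathcal C(\mathsf S)>\varepsilon^2+1\}\le Ce^{\varepsilon^2}\delta^{1/2}.\qquad∎$$

**Corollary 1.** *For every $\Sigma$ and $\beta^\star$,*
$$\mathsf E\,h^2(f^n,f^\star)\le Cd\{\varepsilon^2+(1+\sigma^{-2})/n\}.$$

*Proof.* The bound is trivial unless $\delta\le\delta_0$. In that case (4) and Proposition 3(d) give
$$\mathsf E\,h^2(f_\theta,f_{\mathsf S}^\circ)\le Cd\delta.\tag{11}$$
For the pair $(f_S^\circ,f^\star)$ we have $1+D=(3\sigma_S^2+\sigma^2)/(4\sigma\sigma_S)\le\sigma_S/\sigma$, so $h^2(f_S^\circ,f^\star)\le d\,\mathcal C(S)/4$. Convexity, the triangle inequality and Theorem 2 complete the proof. ∎

For an $s$-sparse vector this is the familiar rate $s\,n^{-1}\log p$. For Gaussian designs, Corollary 2 of Martin and Tang (2020) gives $s^2n^{-1}\log(p/s)$, with $\sigma$ known and sparse singular values bounded away from zero.

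### 3.3 Uncertainty quantification

When $\varepsilon$ does not vanish, $f^n$ need not approach $f^\star$. Our main theorem shows that it still approaches a correct Gaussian conditional law.

**Theorem 3.** *For every $\Sigma$ and $\beta^\star$,*
$$\mathsf E\sum_S\pi^n(S)\,h^2\bigl(f^n,\ \mathsf N_d(\tilde X\beta_S^\circ,\sigma_S^2I)\bigr)\le Cd\,\Lambda\delta^{1/2}.$$

*Proof.* We may assume $\delta\le\delta_0$. By convexity and the triangle inequality, the left side satisfies
$$\mathsf E\,h^2(f^n,f_{\mathsf T}^\circ)\le2\mathsf E\,h^2(f_\theta,f_{\mathsf S}^\circ)+2\mathsf E\,h^2(f_{\mathsf S}^\circ,f_{\mathsf T}^\circ).$$
The first term is bounded by (11). For the second, note that $|\sigma_S-\sigma_T|\le\|v_S-v_T\|=\|\beta_S^\circ-\beta_T^\circ\|_\Sigma$. If $\xi\le1/2$, this gives $D\le3\xi^2/2$ in (4). Otherwise $h^2\le1\le4\xi^2$. In both cases $h^2(f_{\mathsf S}^\circ,f_{\mathsf T}^\circ)\le4d\xi^2$, and Theorem 2 applies. ∎

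Now let $d=1$ and $\zeta\in(0,1)$. Let $I_\zeta(\tilde x)$ be the equal-tailed $1-\zeta$ interval of $f^n$ at the new covariate $\tilde x$. Write $\Phi$ for the standard normal distribution function and $z_q$ for its upper $q$ quantile.

**Theorem 4.** *For every $\Sigma$ and $\beta^\star$,*
$$\mathsf E\,\bigl|\mathsf P\{\tilde y\in I_\zeta(\tilde x)\mid X,y\}-(1-\zeta)\bigr|\le C_\zeta\,\Lambda\delta^{1/2}.$$
*If $\Lambda\delta^{1/2}\to0$, the length of $I_\zeta(\tilde x)$ is $2z_{\zeta/2}\sigma_{\mathsf S}\{1+o_{\mathsf P}(1)\}$, and $\sigma_{\mathsf S}\le\sigma e^{\varepsilon^2/2}\{1+o_{\mathsf P}(1)\}$.*

*Proof.* Assume $\delta\le\delta_0$. Let $\omega=v(\beta)/\tau$ have posterior mean $\bar\omega$ and posterior covariance $\Omega$. The last coordinate of $\bar\omega$ is positive, so $\bar\omega\neq0$.

Proposition 3(d) gives $\mathsf E\|\omega-u_{\mathsf S}\|^2\le C\delta$, and $\|u_{\mathsf S}-u_{\mathsf T}\|\le2\xi$. Since $2\operatorname{tr}\Omega$ is the mean squared distance between two independent draws of $\omega$, Theorem 2 yields $\mathsf E\operatorname{tr}\Omega\le C\Lambda\delta^{1/2}$. The same bound holds for the mean of
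$$\eta=\bigl|\|\bar\omega\|-1\bigr|\le\operatorname{tr}\Omega+\int\bigl|\|\omega\|^2-1\bigr|\,d\Pi^n.$$

Write $\tilde y-\tilde x^\top\beta=g^\top v(\beta)$, where $g\sim\mathsf N_{p+1}(0,I)$ is independent of the data. The interval covers $\tilde y$ exactly when $U=\int\Phi(g^\top\omega)\,d\Pi^n$ lies in $[\zeta/2,1-\zeta/2]$.

Condition on the data. Let $Z=g^\top\bar\omega/\|\bar\omega\|$, and let $g_\perp$ be the part of $g$ orthogonal to $\bar\omega$. In the second-order expansion of $\Phi(g^\top\omega)$ about $g^\top\bar\omega$, the linear term integrates to zero. Also $|\Phi(tZ)-\Phi(Z)|\le|t-1|$ for all $t\ge0$. Therefore
$$|U-\Phi(Z)|\le\eta+g^\top\Omega g\le W+2Z^2\operatorname{tr}\Omega,\qquad W=\eta+2g_\perp^\top\Omega g_\perp.$$
Here $\Phi(Z)$ is uniform and independent of $W$, and $W$ has mean at most $\eta+2\operatorname{tr}\Omega$.

For $q\in\{\zeta/2,1-\zeta/2\}$, the variables $U$ and $\Phi(Z)$ can fall on different sides of $q$ only if
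$$|\Phi(Z)-q|\le W+2Z^2\operatorname{tr}\Omega.$$
By independence and uniformity, the part of this event with $|Z|\le z_{\zeta/4}$ has probability at most $2\{\eta+2(1+z_{\zeta/4}^2)\operatorname{tr}\Omega\}$. On the remaining part the left side is at least $\zeta/4$, so Markov's inequality bounds its probability by $4\zeta^{-1}(\eta+4\operatorname{tr}\Omega)$. Averaging over the data proves the coverage bound.

By Theorem 3, the total variation distance between $f^n$ and $f_{\mathsf S}^\circ$ at $\tilde x$ tends to zero in probability. Hence the endpoints, centered at $\tilde x^\top\beta^\circ_{\mathsf S}$ and divided by $\sigma_{\mathsf S}$, converge to $\pm z_{\zeta/2}$. The last assertion follows from $\sigma_S^2\le\sigma^2e^{\mathcal C(S)}$ and Theorem 2. ∎

In the sparse case we recover the limit of Martin and Tang. Their oracle predictive is a mixture of densities $f_{(\beta,\sigma)}$ with
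$$\mathsf E\|\beta-\beta^\star\|_\Sigma^2=\sigma^2\{1+(\alpha+\gamma)^{-1}\}\frac{s}{n-s-1},\qquad s=|S^\star|.$$
For fixed $\sigma$ and $d$, (4) and Corollary 1 show that it merges with $f^n$ whenever $s\log p=o(n)$. The intervals then have exact limiting coverage and the oracle length $2z_{\zeta/2}\sigma$. No beta-min or eigenvalue condition enters, and $\sigma$ need not be known.

Their intermediate statement, a normal limit for the posterior of $\tilde X\beta$ itself, has no such extension. If $\beta^\star\ne0$ is so small that $n\varepsilon^2\le1$, then (8) shows that this posterior is asymptotically a point mass at zero.

## 4 Sharpness

Let $\mathcal P(\bar\kappa)$ be the class of models with $\sigma=1$, $\|\beta^\star\|_\Sigma\le1$ and $\kappa\le\bar\kappa$. Over this class the rate in Theorem 3 is exact.

**Theorem 5.** *Let $d=1$. There are constants $c_1,\kappa_0>0$ such that, for $n^2\le p\le e^{c_1n}$ and $\kappa_0\le\bar\kappa\le p$,*
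$$c\Bigl(\frac{\log\bar\kappa}{\log p}\Bigr)^{1/2}\le\sup_{\mathcal P(\bar\kappa)}\mathsf E\,h^2(f^n,f_{\mathsf S}^\circ)\le C\Bigl(\frac{\log\bar\kappa}{\log p}\Bigr)^{1/2}.$$
*In particular, the supremum tends to zero if and only if $\bar\kappa=p^{o(1)}$.*

*Proof.* Put $\eta=\log\bar\kappa/\log p$. On $\mathcal P(\bar\kappa)$ we have $\varepsilon^2\le\log2$, so $\Lambda\le2$ and $\delta\le C\eta$. Theorem 3 gives the upper bound. Since the classes are nested, it suffices to prove the lower bound for $\eta\le c_2$. We take $c_2\le1/2$ small enough that, in particular, $\delta\le\delta_0$.

*Construction.* Let $m=\lfloor c_1n/\log p\rfloor\ge1$ and $J=\{1,\dots,m\lfloor\bar\kappa-1\rfloor\}$. Then $|J|\le n\bar\kappa\le p$. Take independent $\mathsf N_n(0,I)$ vectors $Z',Z_0,Z_1,\dots,Z_p$. Let column $i$ of $X$ be $m^{1/2}Z_i+Z_01_{\{i\in J\}}$, and let $y$ be the multiple of $Z_0+Z'$ for which $\sigma=1$.

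The rows of $(X,y)$ are independent and jointly Gaussian, so (1) holds. We have $\kappa=1+|J|/m\le\bar\kappa$, and at least half the variance of $y$ is unexplained by $X$. So the model belongs to $\mathcal P(\bar\kappa)$. Moreover,
$$\sigma_S^2\propto1+\frac m{m+|S\cap J|}.$$

Let $j=|S^\dagger\cap J|$. Comparing $S^\dagger$ with the empty set gives $j\le Cn/\log p\le C_3m$. Comparing it with a subset of $J$ of size $3m$ gives $j\ge m$, provided $c_1$ is so small that the second term of $\mathcal C$ for that subset is below $\log(6/5)$.

Replacing $S^\dagger\cap J$ by any $j$-element subset of $J$ produces another minimizer $T$. For each such $T$,
$$r_T=(1-t^2)^{1/2}V-tj^{-1/2}\sum_{i\in T\cap J}Z_i,\qquad t^2=\frac{mj}{(m+j)(2m+j)}\in[c,1/4].$$
Here $V$ is $Z'+m(m+j)^{-1}Z_0$ rescaled to be $\mathsf N_n(0,I)$.

*Some minimizer overfits.* Take $j$ disjoint blocks in $J$, each of size $\ell=\lfloor|J|/j\rfloor$. For $\kappa_0$ large, $2\le\bar\kappa^{1/2}\le\ell\le\bar\kappa$. Form $\hat T$ by choosing from each block the index that maximizes $Z_i^\top V/\|V\|$.

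Let $W$ be $j^{-1/2}$ times the sum of these maxima. It is independent of $V$, and the standard bounds for Gaussian maxima give $\mathsf EW\ge c(j\log\ell)^{1/2}$ and $\mathsf EW^2\le Cj\log\ell$. The components of the chosen $Z_i$ orthogonal to $V$ remain independent standard Gaussians. Thus
$$\mathsf E\|r_{\hat T}\|^2=(1-t^2)n-2t(1-t^2)^{1/2}\,\mathsf E\|V\|\,\mathsf EW+t^2(n-1+\mathsf EW^2).$$
Since $j\log\ell\asymp n\eta$, it follows that $\mathsf E(1-\|r_{\hat T}\|^2/n)\ge c\eta^{1/2}-C\eta$.

*Overfitting forces posterior spread.* By (10), $\mathcal O\ge c\eta^{1/2}-C\eta$. Proposition 4 then gives $\mathcal V\ge c\eta^{1/2}$ when $c_2$ is small enough. Since $\|v_{\mathsf S}-v_{\mathsf T}\|\ge\max(\sigma_{\mathsf S},\sigma_{\mathsf T})\sin\phi$, formula (4) yields $h^2(f_{\mathsf S}^\circ,f_{\mathsf T}^\circ)\ge(\sin^2\phi)/10$. By the triangle inequality,
$$4\,\mathsf E\,h^2(f^n,f_{\mathsf S}^\circ)\ge\mathsf E\,h^2(f_{\mathsf S}^\circ,f_{\mathsf T}^\circ)\ge\mathcal V/10.\qquad∎$$

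The requirement $s=o(n)$ in regime (c) also cannot be replaced by $s\le R$. Take $\Sigma=I$ and $|S^\star|=R$, and scale $\beta^\star$ to infinity. Every other allowed configuration has $\mathrm{RSS}_S\to\infty$ almost surely, so $\pi^n(S^\star)\to1$. The limiting predictive is symmetric about $\tilde x^\top\hat\beta_{S^\star}$. But $\|\hat\beta_{S^\star}-\beta^\star\|^2/\sigma^2\to\rho/(1-\rho)$ in probability as $n\to\infty$, so this predictive stays away from $f_{S^\star}^\circ$.

## 5 Discussion

With Gaussian covariates, every configuration defines a correctly specified regression in which the omitted signal is part of the noise. The prior on the variance lets the posterior learn that noise level. Prediction can then fail in two ways: the selected configuration may overfit, or the posterior may mix configurations that disagree. Theorem 1 controls the first, and Proposition 4 shows that the two effects have the same order, up to $O(\delta)$.

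Two questions remain open. The lower bound concerns the approximation in Theorem 3, and we do not claim that the coverage bound in Theorem 4 is sharp. For non-Gaussian covariates the omitted signal need not be Gaussian, so an extension would seem to need a central limit theorem for it or a more flexible error model.

## A Technical details

### A.1 Residual ratios and the number of cores

Let $U\sim\chi^2_j$ and $V\sim\chi_m^2$ be independent. If $0\le q\le\ell m/2$ with $0<\ell<1$, then
$$\mathsf E(1+U/V)^q\le\prod_{i=0}^{j-1}\frac{m/2+i}{m/2+i-q}\le(1-\ell)^{-j}.\tag{12}$$
Indeed, increasing the degrees of freedom of $U$ to $2j$ makes $V/(U+V)$ a $\mathsf{Beta}(m/2,j)$ variable, whose moment of order $-q$ is the product shown.

Below, $P_S$ is the projection onto the column space of $X_S$.

**Proposition 1.** *There is a constant $K\ge1$ such that, for $A\subseteq B$ with $|B|\le\rho'n$,*
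$$\mathsf E(\mathrm{RSS}_A/\mathrm{RSS}_B)^{N/2}\le K^{|B\setminus A|}(\sigma_A^2/\sigma_B^2)^{Kn}.$$

*Proof.* Put $j=|B\setminus A|$, $m=n-|B|$ and $t=\sigma_A^2/\sigma_B^2-1$. Since $\rho'<1-\alpha$, there are constants $\eta>0$ and $\ell<1$ with $(1+\eta)N\le\ell m$. We have
$$(P_B-P_A)y=(P_B-P_A)\{\sigma_Br_B+X(\beta_B^\circ-\beta_A^\circ)\}.$$
Here $\|X(\beta_B^\circ-\beta_A^\circ)\|^2=\sigma_B^2tU'$, with $U'\sim\chi_n^2$ a function of $X_B$; this term is absent if $t=0$. The variables $U=\|(P_B-P_A)r_B\|^2\sim\chi_j^2$ and $V=\mathrm{RSS}_B/\sigma_B^2\sim\chi_m^2$ are independent of each other and of $X_B$. By Young's and Bernoulli's inequalities,
$$\frac{\mathrm{RSS}_A}{\mathrm{RSS}_B}\le1+(1+\eta)\frac UV+(1+\eta^{-1})t\frac{U'}V\le\Bigl(1+\frac UV\Bigr)^{1+\eta}+Ct\Bigl(1+\frac{U'}V\Bigr).$$
By (12) and Minkowski's inequality, the $L_{N/2}$ norm of the right side is at most
$$(1-\ell)^{-2j/N}+Ct(1-\ell)^{-2n/N}\le(1-\ell)^{-2j/N}(1+t)^{C'}.$$
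Raising this to the power $N/2$ proves the claim. ∎

The next proof counts sets by showing that a randomized algorithm finds each of them with appreciable probability, as Karger (1993) did for minimum cuts. The use of (6) to bound the gain from a set of variables is the weak submodularity estimate of Das and Kempe (2011).

**Proposition 2.** *For any $\lambda>0$, at most $\kappa^ke^{\pi^2/(6\lambda)}$ sets $A$ of size $k$ satisfy (9).*

*Proof.* Start a Markov chain at the empty set. From state $B$, add the index $i$ with probability $\mu_i(B)^2/(\lambda_{\max}\sigma_B^2)$, and stop with the remaining probability. This is well defined because $\|\mu(B)\|^2=\|Lv_B\|^2\le\lambda_{\max}\sigma_B^2$ and $\mu(B)$ vanishes on $B$.

Let $A$ satisfy (9) and let $B\subsetneq A$. By Pythagoras and (6),
$$\sigma_B^2-\sigma_A^2=\|\beta_A^\circ-\beta_B^\circ\|_\Sigma^2\le\|\mu(B)_A\|^2/\lambda_{\min}.$$
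So the probability of adding an element of $A$ is at least $\kappa^{-1}(1-\sigma_A^2/\sigma_B^2)\ge\kappa^{-1}(1-e^{-\lambda|A\setminus B|})$. The chain therefore reaches $A$ in $k$ steps with probability at least
$$\kappa^{-k}\prod_{i=1}^k(1-e^{-\lambda i})\ge\kappa^{-k}\exp\int_0^\infty\log(1-e^{-\lambda x})\,dx=\kappa^{-k}e^{-\pi^2/(6\lambda)}.$$
These events are disjoint for distinct sets of size $k$. ∎

### A.2 Least squares at a posterior draw

Write $W=O_*(r)$ if, for each $k\ge1$, $(\mathsf E|W|^k)^{1/k}\le C_kr$ for all $n\ge n_k$. Only finitely many $k$ are needed. Hölder's inequality gives $O_*(r)O_*(r')=O_*(rr')$.

Put $\hat r_S=(I-P_S)r_S$ and $\Delta_S=\{v(\hat\beta_S)-v_S\}/\sigma_S$. Then $\mathrm{RSS}_S=\sigma_S^2\|\hat r_S\|^2$ and $\Delta_S\perp u_S$. The next result applies the principle that selection from a short list causes little overfitting (Leeb 2009; Russo and Zou 2016).

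**Proposition 3.** *Let $\delta\le\delta_0$.*

*(a) Both $\|\Delta_{\mathsf S}\|^2$ and $\|P_{\mathsf S}r_{\mathsf S}\|^2/\|\hat r_{\mathsf S}\|^2$ are $O_*(\delta)$.*

*(b) Let $u(S,T)$ be non-random unit vectors and $Q=\|Gu(\mathsf S,\mathsf T)\|^2/n$. Then $Q^{\pm1}=1+O_*(\delta^{1/2})$ and $\log Q=Q-1+O_*(\delta)$.*

*(c) We have $b/\mathrm{RSS}_{\mathsf S}=O_*(\delta)$, $\;Y_{\mathsf S}^{\pm1}=1+O_*(\delta^{1/2})$, and $\log Y_{\mathsf S}=\|r_{\mathsf S}\|^2/n-1+O_*(\delta)$.*

*(d) We have $(\tau/\sigma_{\mathsf S})^{\pm1}=1+O_*(\delta^{1/2})$ and $\|\beta-\beta_{\mathsf S}^\circ\|_\Sigma/\sigma_{\mathsf S}=O_*(\delta^{1/2})$.*

*Proof.* Suppose variables $W_{ST}\ge0$ satisfy, for all fixed $S,T$ of size at most $R$ and all $x\ge0$,
$$\mathsf P\{n\log(1+W_{ST})>C(|S|+1+x)\}\le e^{-x}.\tag{13}$$
A union bound over $\mathcal M_t^2$ with $x=t+2\log|\mathcal M_t|$ gives
$$\mathsf P\{\log(1+W_{\mathsf{ST}})>C'(\delta+t/n)\}\le3e^{-t}.$$
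Since $1/n\le\delta\le1$, integrating this tail shows that $W_{\mathsf{ST}}=O_*(\delta)$.

(a) For fixed $S$ of size $s$, the two quantities are distributed as ratios $\chi_s^2/\chi^2_{n-s+1}$ and $\chi_s^2/\chi_{n-s}^2$ of independent variables. The first is Hotelling's law; see Breiman and Freedman (1983, Theorem 1.3). Inequality (12), with $\ell=1/2$ and $q=m/4$, verifies (13).

(b) For fixed $S,T$, $nQ\sim\chi_n^2$, and Chernoff's bound gives $\mathsf P(Q-1-\log Q>x)\le2e^{-nx/2}$. Let $W=(Q-1)^2/Q$. The ratio $\log(1+W)/(Q-1-\log Q)$ is bounded, since it is continuous with finite limits at $0$, $1$ and $\infty$. So (13) holds. Now use $|Q^{\pm1}-1|\le W^{1/2}+W$ and $0\le Q-1-\log Q\le W$.

(c) Let $Q=\|r_{\mathsf S}\|^2/n$, let $x_1$ be the second quantity in (a), and let $x_2=b/\mathrm{RSS}_{\mathsf S}$. Then $x_2=b(1+x_1)/(n\sigma_{\mathsf S}^2Q)=O_*(\delta)$ and $Y_{\mathsf S}=Q(1+x_2)/(1+x_1)$. The claims follow because $x_1,x_2\ge0$.

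(d) By (3), $\tau^2/\sigma_{\mathsf S}^2=\alpha nY_{\mathsf S}/\chi_N^2$, and the argument for (b) applies to $\chi_N^2/N$. For fixed $S$, the variable $\|(X_S^\top X_S)^{-1}X_S^\top z'\|_\Sigma^2$ has the same law as $\|\Delta_S\|^2$, so it too is $O_*(\delta)$ at $\mathsf S$. Combining this with (a) and (3) finishes the proof. ∎

### A.3 Overfitting and posterior spread

Gaussian integration by parts with two independent draws is a standard tool for spin glasses (Talagrand 2011). Watanabe (2010) gives a related identity between posterior variance and training error in fixed dimension.

**Proposition 4.** *If $\delta\le\delta_0$, then*
$$|n\mathcal O/N-\mathcal V|\le C\{(\delta\mathcal V)^{1/2}+\delta\}.$$
*Consequently, $\mathcal V\le C(|\mathcal O|+\delta)$ and $\mathcal O\le C(\mathcal V+\delta)$.*

*Proof.* Fix $S$ and let $\varrho=\|r_S\|$. Condition on $r_S/\varrho$ and $G(I-u_Su_S^\top)$, which are independent of $\varrho$. Apart from finitely many values of $\varrho$, each $\mathrm{RSS}_T$ is a ratio of Gram determinants. It is thus a rational function of $\varrho$, and it has no poles on $(0,\infty)$ because $0\le\mathrm{RSS}_T\le\|y\|^2$. Hence $\pi^n(S)$ agrees almost everywhere with a smooth bounded function $F(\varrho)$.

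We have $\varrho\,\partial_\varrho G=r_Su_S^\top$. Also, $\mathrm{RSS}_T$ is the minimum of $\|Gv(\beta)\|^2$ over $\beta$ supported on $T$. At the minimizer, $v(\hat\beta_T)=\sigma_T(u_T+\Delta_T)$ and $Gv(\hat\beta_T)=\sigma_T\hat r_T$. Differentiating the minimum gives
$$\varrho\,\partial_\varrho\log(b+\mathrm{RSS}_T)=2\Gamma_{ST},\qquad\Gamma_{ST}=\frac{\hat r_T^\top r_S}{nY_T}\,u_S^\top(u_T+\Delta_T).$$
Therefore
$$\varrho F'(\varrho)=-N\pi^n(S)\Bigl\{\Gamma_{SS}-\sum_T\pi^n(T)\Gamma_{ST}\Bigr\}.$$
This is integrable, since $nY_T\ge b/\sigma_T^2$ and $\mathsf E\|\Delta_T\|^2<\infty$. The density of $\varrho$ is proportional to $\varrho^{n-1}e^{-\varrho^2/2}$, so integration by parts gives $\mathsf E\{(\varrho^2-n)F\}=\mathsf E(\varrho F')$. Summing over $S$,
$$n\mathcal O/N=\mathsf E(\Gamma_{\mathsf{SS}}-\Gamma_{\mathsf{ST}}).\tag{14}$$

By Proposition 3(c), $\Gamma_{\mathsf{SS}}=(1+b/\mathrm{RSS}_{\mathsf S})^{-1}=1+O_*(\delta)$. Write $u_{\mathsf S}=\cos\phi\,u_{\mathsf T}+\sin\phi\,u'$, where $u'\perp u_{\mathsf T}$ is a unit vector depending only on $(\mathsf S,\mathsf T)$. Applying Proposition 3(b) to $(u_{\mathsf T}\pm u')/\sqrt2$ gives $r_{\mathsf T}^\top Gu'/n=O_*(\delta^{1/2})$. Parts (a) and (b) give the same bound for $(P_{\mathsf T}r_{\mathsf T})^\top Gu'/n$, and hence for $\hat r_{\mathsf T}^\top Gu'/n$. It follows that
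$$\begin{aligned}\Gamma_{\mathsf{ST}}&=\{\cos\phi+\sin\phi\,O_*(\delta^{1/2})+O_*(\delta)\}\{\cos\phi+\sin\phi\,O_*(\delta^{1/2})\}\\&=\cos^2\phi+\sin\phi\,O_*(\delta^{1/2})+O_*(\delta).\end{aligned}$$
Substituting in (14) and applying Cauchy–Schwarz proves the bound. The consequences follow from Young's inequality and $N\asymp n$. ∎

### A.4 The choice $R=n$

Suppose $R=n$, $\delta\le\delta_0$ and $1+2n\sigma^2/b\le p^{a\rho/2}$. The event $\|r_{S^\dagger}\|^2\le2n$ has probability at least $1-e^{-n/7}$. On it, comparison with $S^\dagger$ in (2) gives
$$\sum_{|S|>\rho n}\pi^n(S)\le2p^{-a\rho n/2}\,e^{N\varepsilon^2/2}(1+2n\sigma^2/b)^{N/2}\le2p^{-a\rho n/8}.$$
The last step uses $N\le n$ and $\varepsilon^2\le C\delta\log p$, with $\delta_0$ reduced if necessary.

The posterior with $R=\lfloor\rho n\rfloor$ is this posterior conditioned on $|S|\le\rho n$. So the two differ by at most $Ce^{-cn}$ in expected total variation. Corollary 1 and Theorems 3–4 therefore also hold for $R=n$. For Theorem 4, add this total variation distance to $\eta$ in the proof.
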